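# The Value of Unpooled Field Experiments: Learning Well-Conditioned Mixed Logit Demand with Logarithmically Many Price Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that runs a price experiment in many markets usually pools the results. We ask what it can learn by keeping the markets separate. Demand for $n$ products is a mixed logit over baskets of bounded size, with an unknown, nonparametric distribution of tastes common to all markets. Each market has $n$ unobserved demand shocks, which may be correlated with its prices. We assume bounded influence, diagonal dominance, sales that are at least inverse polynomial in $n$, and a smooth, bounded joint distribution of prices and shocks. We do not assume sparsity.

Our main result shows that $O(\log n)$ fixed price treatments, randomized across customers within each market, suffice to estimate the whole elasticity matrix of most markets, with error summed along each row. The numbers of markets and customers are polynomial in $n$. At any fixed accuracy, the same holds for predicting sales at every price vector in a box around current prices. We also show that order $\log n$ treatments are necessary for fixed designs with a bounded number of price increments, and that order $n$ are necessary if the results are pooled. The guarantees concern data requirements. We do not show that the estimator can be computed efficiently.

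## 1 Introduction

Pricing a category of $n$ products requires knowing $n^2$ own- and cross-price effects. Historical data are plentiful, but past prices responded to demand conditions that the analyst cannot see. Field experiments remove this bias, but every new treatment must be designed, approved and implemented. How many treatments does a firm need?

Li, Rusmevichientong, Simester, Tsitsiklis and Zoumpoulis (2013) posed this question for linear demand. A comparison of treatment and control means yields $n$ numbers, which suggests that $n$ experiments are needed. They showed that logarithmically many suffice to estimate each elasticity when the rows of the matrix are sparse or have bounded absolute sums.

That result leaves the pricing problem open for dense categories. If every cross-elasticity is of order $1/n$, then estimating all of them by zero is accurate entry by entry, yet it badly mispredicts the effect of changing many prices together. Li et al. also left two further matters open: whether a logarithmic rate survives when demand is nonlinear, and how much can be gained from analysis that goes beyond comparing means.

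We address these questions together. Suppose that each treatment is run in many markets, such as regions or weeks, and that the firm records sales market by market. It then sees how sales in the treatment group vary with sales in the control group. This relationship is a matrix. Combined with the symmetry of substitution effects, it supplies about $n^2/2$ equations per experiment.

The difficulty is that these equations might be almost redundant, and that they involve derivatives of an unknown function of $2n$ variables. Either problem could make the required sample exponentially large. Our main result shows that neither does, for mixed logit demand under the four assumptions of Section 2. With $O(\log n)$ treatments the equations satisfy a stability bound that does not depend on $n$, and polynomially many markets are enough to use them. At any fixed accuracy, the firm can then predict the effect of changing all prices at once, and so set nearly optimal prices within a box, in most markets.

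### 1.1 Related Work

Our findings relate to two literatures.

The first counts experiments. Besides Li et al., Keskin, Simchi-Levi and Talwai (2021) study pricing in large product networks under several forms of sparsity. The closest work is by Yu, Ma and Zhao (2026), who show that order $\log n$ assortments are necessary and sufficient to recover the nests of a nested logit model. Their design separates every ordered pair of products, and ours is a redundant version of the same classical device. They study one parametric model without market shocks, and their experiments remove products. We study a nonparametric mixture with endogenous prices, using price changes below any fixed cap.

The second literature studies nonparametric demand with market-level shocks, building on Berry, Levinsohn and Pakes (1995). The main identification results of Berry and Haile (2014, 2022) and Borusyak, Chen, Hull and Lei (2025) use instruments for all prices. Compiani (2022) gives an estimator whose size grows rapidly with the number of products, and Monardo (2026) develops a scalable one under a completeness condition on the instruments. In representation learning, Ahuja, Hartford and Bengio (2022) use paired observations like ours, with perturbations that span the latent space. Our exogenous variation spans only $O(\log n)$ of the $n$ price directions. We know of no earlier guarantee, polynomial in $n$, for nonparametric demand in that situation.

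Several tools are borrowed. Allen and Rehbeck (2019) use the symmetry of demand derivatives for identification. Recovering structure from several matrices with common factors underlies tensor methods (Leurgans, Ross and Abel 1993). We count mixtures by Maurey's sampling argument (see Barron 1993) and use the finite-class generalization bound of Blumer et al. (1987). Our lower bound uses the representation of nested logit as a mixture (Cardell 1997).

### 1.2 Overview

Section 2 presents the model. Section 3 describes the design and the estimator, states the upper and lower bounds, and discusses them. Section 4 concludes. All proofs are in the appendices.

## 2 Model

### 2.1 Demand

There are $n\ge2$ products. A *basket* is a vector $b\in\mathbb Z_+^n$ with at most $r$ units in total, possibly none. A customer's *type* consists of a price sensitivity $\alpha\in[\alpha_0,\alpha_1]$, where $\alpha_0>0$, and a probability vector $w$ of tastes for baskets.

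A market has a *state* $\omega=(p,\xi)$, where $p\in\mathbb R^n$ contains its observed prices and $\xi\in\mathbb R^n$ its unobserved demand shocks. A customer buys basket $b$ with probability $\pi_b$, and expected sales per customer are $D(p,\xi)$, where

$$\pi_b=\frac{w_b\,e^{b\cdot(\xi-\alpha p)}}{\sum_{b'}w_{b'}\,e^{b'\cdot(\xi-\alpha p)}},\qquad D(p,\xi)=\mathbb E\Big[\sum_b \pi_b\,b\Big].\tag{1}$$

The expectation is over an unknown distribution of types, which is the same in every market. When $r=1$, products are substitutes. Larger baskets also allow complements, as in Gentzkow (2007).

Let $J=\partial D/\partial p$ and $H=\partial D/\partial\xi$. Differentiating (1) gives

$$H=\mathbb E[\operatorname{Cov}_\pi(b)],\qquad J=-\mathbb E[\alpha\operatorname{Cov}_\pi(b)],$$

so both matrices are symmetric.

Write $q=D(p,\xi)$ and $Q=\operatorname{diag}(q)$. Our target is $A=Q^{-1}J$, the matrix of proportional changes in sales per unit change in price. Multiplying column $j$ by $p_j$ gives the usual elasticities. We measure errors by

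$$\|X\|=\max_i\sum_j|X_{ij}|,$$

which for a vector is its largest absolute entry. An estimate that is accurate in this norm predicts the first-order effect of every simultaneous price change.

### 2.2 Experiments

An *experiment* is a vector $x_t$ of price increments, the same in every market. A *design* is a list $x_1,\dots,x_s$, and $x_0=0$ denotes the control.

The firm samples $N$ markets independently from a distribution $P$ of states. In each market it assigns $m$ independently drawn customers to each price vector $p+x_t$, for $t=0,\dots,s$. It records $p$ and the average sales of each group. No customer is observed twice.

### 2.3 Assumptions

Let $\Omega=[-B,B]^{2n}$ and $\Omega^+=[-B-1,B+1]^{2n}$. For a set $T$ of products, let $\mathbf 1_T$ be its indicator vector and put

$$H^T(\theta)=H(p+\theta\mathbf 1_T,\xi).$$

Transposes are written $X^\top$. The first three assumptions are required at every state in $\Omega^+$ and for every $T$, including the empty set.

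**Assumption 1 (Bounded influence).** *For every $i$,*
$$\int_0^\infty\sum_{j\in T}|H^T_{ij}(\theta)|\,d\theta\le d\,q_i.$$

**Assumption 2 (Diagonal dominance).** *For every $i\notin T$ and $\theta\ge0$,*
$$H^T_{ii}(\theta)-\sum_{j\ne i}|H^T_{ij}(\theta)|\ge\beta q_i.$$

**Assumption 3 (Minimum sales).** *For every $i$, $q_i\ge\mu$.*

Here $d,\beta,\mu>0$. Let $\mathcal D$ be the class of demand functions (1) that satisfy these assumptions.

**Motivation:** Assumption 1 limits the cumulative effect on a product of pricing other products out of the market. It is a nonlinear counterpart of the bounded influence condition of Li et al. Assumption 2 says that own effects outweigh cross effects. When $r=1$, both follow from two conditions, imposed at current and higher prices:

1. Raising all prices equally lowers each product's sales at a proportional rate of at least $\kappa>0$.
2. No increase in prices multiplies a product's current sales by more than $\Gamma$.

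These hold for *every* distribution of types under which each customer has probability bounded away from zero of buying nothing. The matrix $A$ may be fully dense. Appendix A verifies these claims and gives an example with complements.

**Assumption 4 (Variation across markets).** *$P$ is supported on $\Omega$. Shifting $P$ by $h$ along any one coordinate changes it by at most $L|h|$ in total variation.*

It suffices that $P$ has a density on $\mathbb R^{2n}$ whose partial derivatives have $L^1$ norm at most $L$. Prices must therefore vary, and cannot be an exact function of the shocks. No part of their variation is assumed to be independent of the shocks.

## 3 Estimating the Matrix A

We treat $r,\alpha_0,\alpha_1,B,d,\beta$ and a cap $\rho\in(0,1]$ on experimental price changes as fixed and known. The letter $C$ denotes constants that depend only on these.

### 3.1 What an Experiment Reveals

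Write $H_t$ and $J_t$ for $H$ and $J$ at $(p+x_t,\xi)$. Prices and control sales determine the shocks, so treated sales are a function $F_t(p,q)$ of observable quantities. Differentiating $F_t(p,D(p,\xi))=D(p+x_t,\xi)$ gives

$$\partial_qF_t=H_tH_0^{-1},\qquad J_t=\partial_pF_t+(\partial_qF_t)\,J_0.$$

Since $J_t$ is symmetric, the second identity imposes $n(n-1)/2$ linear equations on $J_0$. If a symmetric matrix $\tilde J_0$ also solves them, then

$$R=H_0^{-1}(J_0-\tilde J_0)$$

makes every $H_tR$ symmetric. We seek a design that forces such an $R$ to be small even when the equations hold only approximately.

### 3.2 Experimental Design

Let $M=\lceil64\log n\rceil$. Choose sets $T_1,\dots,T_M$ such that, for every ordered pair $i\ne j$, at least $M/8$ of them contain $j$ but not $i$. Such sets exist: for uniformly random sets, Hoeffding's inequality bounds the failure probability of each pair by $e^{-M/32}\le n^{-2}$.

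The design has two parts:

1. For each of these sets $T$ and each of the increments $\theta_1,\dots,\theta_\ell$ given by Lemma 1, run the experiment $\theta_j\mathbf 1_T$.
2. Run one experiment $\tau\mathbf 1$ that raises all prices by a small amount $\tau$.

**Lemma 1 (Stability).** *There are increments $\theta_1,\dots,\theta_\ell\in(0,\rho]$, depending only on the fixed constants, with the following property. For every $D\in\mathcal D$, every state in $\Omega^+$ and every matrix $R$ such that $H_0R$ is symmetric,*

$$\|R\|\le2\|R\mathbf 1\|+C\max_t\|Q^{-1}(H_tR-R^\top H_t)\|.$$

See Appendix C for the proof. The idea is that pricing the products in $T$ out of the market would make the columns of $H$ in $T$ vanish. Symmetry would then force $R_{ij}=0$ for $i\notin T$ and $j\in T$. A fixed number of small increments imitates this to a fixed relative accuracy. The remaining error is proportional to $\|R\|$ itself and can be absorbed, so greater accuracy requires no additional experiments. The last experiment measures $R\mathbf 1$.

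### 3.3 Estimation Procedure and Main Result

Given a tolerance $\nu$, the procedure is the following:

1. Run the design in $N$ markets with $m$ customers per group.
2. Choose any $\tilde D\in\mathcal D$, together with one shock vector in $[-B,B]^n$ per market, that reproduces the average sales of every group to within $\nu$.
3. To make predictions for a market with prices $p$, whose current expected sales are known to within $\nu$, choose $\hat\xi\in[-B,B]^n$ so that $\tilde D(p,\hat\xi)$ is closest to the measured sales. Let $\hat A$ be the matrix $A$ of $\tilde D$ at $(p,\hat\xi)$.

The market in step 3 need not have taken part in the experiments.

**Theorem 1 (Logarithmically many experiments and polynomially much data).** *Let $n\ge2$, $\mu\in(0,1]$, $L\ge1$ and $\epsilon,\delta\in(0,1/2)$. The design has $s\le C\log n$ experiments, whose entries lie in $[0,\rho]$ and take at most $C$ distinct values. The parameters $\tau,\nu,N,m$ can be chosen to give either of the following guarantees, uniformly over $D\in\mathcal D$ and $P$ satisfying Assumption 4.*

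*(a) With*
$$N,\ m\le\Big(\frac{nL}{\mu\epsilon}\Big)^{C}\log\frac1\delta,$$
*the following has probability at least $1-\delta$: step 2 is feasible, and $\|\hat A-A\|\le\epsilon$ on a set of markets of $P$-probability at least $1-\epsilon$.*

*(b) If the exponent in this bound is also allowed to depend on $\epsilon$, then in addition every market in that set satisfies*
$$|\tilde D_i(p+u,\hat\xi)-D_i(p+u,\xi)|\le\epsilon\,D_i(p,\xi)\quad\text{for all }i\text{ and all }u\in[-1,1]^n.$$

See Appendix D for the proof.

Part (b) gives a pricing guarantee. Suppose that the firm maximizes fitted profit over any closed set of price changes in $[-1,1]^n$, on which unit margins are at most $\bar m$ in absolute value. Fitted and true profit differ by at most $\epsilon\bar m\sum_iq_i$ throughout the set. The chosen prices therefore lose at most $2\epsilon\bar m\sum_iq_i$ per customer. Profit need not be concave.

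### 3.4 Lower Bounds

The next two results hold with $r=1$, $\alpha_0=\alpha_1=1$, $B=3$ and $\mu=c/n$, for suitable absolute constants $d,\beta,L$ and $c>0$. Theorem 1 applies to this class.

**Theorem 2 (The logarithm is necessary with boundedly many increments).** *Consider a fixed design whose entries take at most $\lambda\ge2$ distinct values. If $s<\log n/\log\lambda$, then no estimator achieves the accuracy in Theorem 1(a) with $\epsilon<1/8$ and $\delta<1/2$, however large $N$ and $m$ are.*

**Theorem 3 (Pooling requires linearly many experiments).** *Consider any fixed design with $s\le n/4-2$, and any $P$ on $\Omega$. There are $D^+,D^-\in\mathcal D$ with identical pooled sales,*
$$\mathbb E_P\,D^+(p+x_t,\xi)=\mathbb E_P\,D^-(p+x_t,\xi),\qquad t=0,\dots,s,$$
*such that $\|Q^{-1}(J^+-J^-)\|\ge c$ at every state in $\Omega$. Here $Q$ may be taken from either model.*

The proofs are given in Appendix E.

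### 3.5 Discussion

Theorems 1 and 3 quantify the value of analysis beyond pooled means. On the same class of demand functions, keeping markets separate reduces the number of experiments from at least order $n$ to order $\log n$. This is consistent with Li et al.: the cross effects in Theorem 3 are each of order $1/n$, so an entrywise criterion ignores them.

The saving is in the number of distinct treatments. It matters when treatments are costly to approve or implement and customers are plentiful. The firm must also be able to randomize within markets.

The theorem should be read as a statement about rates of growth. Its constants are not explicit, and the increment $\tau$ is polynomially small. Step 2 is a nonconvex fitting problem, for which we give no efficient algorithm.

## 4 Conclusion

Under bounded influence, diagonal dominance, minimum sales and smooth variation across markets, logarithmically many price treatments determine nonparametric mixed logit demand well enough to set prices in most markets. At any fixed accuracy the data requirement is polynomial, although the elasticity matrix may be dense and current prices endogenous.

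Three questions remain. Can the fitted model be computed in polynomial time? Can designs with many distinct increments use fewer than $\log n$ experiments while keeping the data polynomial? Does a similar result hold when entire markets must be assigned to a single treatment?

## A Examples

Assumptions 1 and 2 are preserved under mixing, because $H$ and $q$ are linear in the distribution of types and absolute values are convex.

**Substitutes.** Let $r=1$. Write $\pi_i$ for the probability of buying product $i$ and $\pi_0$ for that of buying nothing. Then $H_{ij}=-\mathbb E[\pi_i\pi_j]$ for $i\ne j$, and

$$H_{ii}-\sum_{j\ne i}|H_{ij}|=\mathbb E[\pi_i\pi_0],\qquad -\sum_jJ_{ij}=\mathbb E[\alpha\pi_i\pi_0].$$

Assume conditions 1 and 2 of Section 2.3, and put $D_i(\theta)=D_i(p+\theta\mathbf 1_T,\xi)$.

If $i\notin T$, then $D_i(\theta)\ge q_i$, so Assumption 2 holds with $\beta=\kappa/\alpha_1$. Also $\sum_{j\in T}|H^T_{ij}(\theta)|\le D_i'(\theta)/\alpha_0$, which integrates to at most $\Gamma q_i/\alpha_0$.

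If $i\in T$, then
$$\sum_j|H^T_{ij}(\theta)|\le2D_i(\theta)\le2D_i(p+\theta\mathbf 1,\xi)\le2e^{-\kappa\theta}q_i.$$
Hence Assumption 1 holds with $d=\max(\Gamma/\alpha_0,2/\kappa)$.

Suppose every type has $\pi_0\ge\eta>0$ on $\Omega^+$. Raising prices cannot decrease $\pi_0$ or increase $\pi_i/\pi_0$. The two conditions therefore hold with $\kappa=\alpha_0\eta$ and $\Gamma=1/\eta$.

**Complements.** Consider a type that buys only products $i$ and $j$. Give the baskets "neither", "$i$", "$j$" and "both" weights proportional to $1,1,1,\chi$, with $\chi\in[0,2]$. Then $\operatorname{Cov}(b_i,b_j)=(\chi-1)\pi_i\pi_j$, so the products are complements when $\chi>1$.

Since $\operatorname{Var}(b_i)\ge\pi_i\pi_j+\pi_i\pi_0$, the dominance margin is at least $\pi_i\pi_0$, which is bounded below when $i\notin T$. If $j\in T$, every covariance involving $b_j$ is at most $\mathbb E_\pi b_j\le Ce^{-\alpha_0\theta}$ in absolute value. The type's current demands for $i$ and $j$ are bounded below. Thus every mixture of such types satisfies Assumptions 1 and 2 with constants independent of $n$.

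## B Two Analytic Lemmas

For $a\ge1$, let
$$O_a=\{z\in\mathbb C:\ |\operatorname{Re}z|<a+1,\ |\operatorname{Im}z|<\pi/(3\alpha_1r)\}.$$

**Lemma 2.** *Let $D$ have the form (1), let $(p,\xi)$ be any state and let $u\in[-1,1]^n$. Then $D(p+zu,\xi)$ and $H(p+zu,\xi)$ extend holomorphically to $z\in O_a$. On this set, both $|D_i|$ and $\sum_j|H_{ij}|$ are at most $C_aD_i(p,\xi)$, where $C_a$ depends only on $a,r,\alpha_1$.*

*Proof.* For a type with probabilities $\pi_b$ at $z=0$, the probabilities at $z$ are
$$\pi_be^{-\alpha z\,u\cdot b}\Big/\sum_{b'}\pi_{b'}e^{-\alpha z\,u\cdot b'}.$$
Since $|u\cdot b|\le r$, each nonzero term of the denominator has argument in $(-\pi/3,\pi/3)$. The denominator therefore has real part at least $\frac12e^{-\alpha_1r(a+1)}$. The ratio is holomorphic, with modulus at most $K\pi_b$ for $K=2e^{2\alpha_1r(a+1)}$.

Summing over baskets and averaging over types gives $|D_i|\le KD_i(p,\xi)$ and $\sum_j|H_{ij}|\le r(K+K^2)D_i(p,\xi)$. □

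**Lemma 3.** *Let $a\ge1$ and $\gamma>0$. There are points $\theta_1,\dots,\theta_\ell\in(0,\rho]$, an integer $k\ge1$ and real numbers $c_j,c_j'$ such that*

$$\Big|\frac1a\int_0^ag-\sum_{j=1}^\ell c_jg(\theta_j)\Big|\le\gamma\sup_{O_a}|g|,\qquad\Big|g(1)-\sum_{j=0}^kc_j'g^{(j)}(0)\Big|\le\gamma\sup_{O_a}|g|$$

*for every bounded holomorphic $g$ on $O_a$ that is real on the real axis.*

*Proof.* Consider the Hilbert space of square-integrable holomorphic functions on $O_a$. Point evaluations, derivatives at $0$ and the displayed integral are continuous linear functionals on it.

A function that vanishes on $(0,\rho]$ is zero. So is a function all of whose derivatives vanish at $0$. Each of these two families of functionals therefore spans a dense subspace of the dual. Approximate the target functionals to within $\gamma/\sqrt{\operatorname{area}(O_a)}$ in norm, and take real parts of the coefficients. □

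## C Proof of Lemma 1

We use a standard fact (Varah 1975): if $X_{ii}-\sum_{j\ne i}|X_{ij}|\ge\beta>0$ for all $i$, then $\|X^{-1}\|\le1/\beta$.

By Assumption 2, this gives $\|H_0^{-1}Q\|\le1/\beta$. Since baskets contain at most $r$ units, $\|Q^{-1}H_0\|\le2r$. Symmetry of $H_0R$ gives $R^\top=H_0RH_0^{-1}$, and hence
$$\|Q^{-1}R^\top Q\|\le(2r/\beta)\|R\|.$$
Put $a_0=1+2r/\beta$. For every matrix $X$, it follows that

$$\|Q^{-1}(XR-R^\top X)\|\le a_0\|Q^{-1}X\|\,\|R\|.\tag{2}$$

Set $\gamma=\beta/(64a_0)$ and $a=\max(1,d/\gamma)$. Take $\theta_j$ and $c_j$ from Lemma 3 with accuracy $\gamma/C_a$. These choices depend only on the fixed constants.

Fix a set $T$ in the design, let $S$ be its complement, and define
$$\bar H=\frac1a\int_0^aH^T(\theta)\,d\theta.$$
Apply Lemmas 2 and 3 to $g(z)=q_i^{-1}\sum_l\sigma_lH^T_{il}(z)$, for each row $i$ and each choice of signs $\sigma_l$. This gives
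$$\Big\|Q^{-1}\Big(\bar H-\sum_jc_jH^T(\theta_j)\Big)\Big\|\le\gamma.$$

Let $G$ be $\bar H$ with its columns in $T$ replaced by zero. By Assumption 1, $\|Q^{-1}(\bar H-G)\|\le d/a\le\gamma$.

Write $E=\max_t\|Q^{-1}(H_tR-R^\top H_t)\|$ and $C_1=\sum_j|c_j|$. Each $H^T(\theta_j)$ is one of the $H_t$. Applying (2) to $X=G-\sum_jc_jH^T(\theta_j)$ therefore yields

$$\|Q^{-1}(GR-R^\top G)\|\le C_1E+2a_0\gamma\|R\|=C_1E+\frac\beta{32}\|R\|.$$

Because $G$ has zero columns in $T$, the $(S,T)$ block of $GR-R^\top G$ equals $\bar H_{SS}R_{ST}$. By Assumption 2, $Q_{SS}^{-1}\bar H_{SS}$ is diagonally dominant with margin $\beta$. Hence

$$\|R_{ST}\|\le\frac{C_1E}\beta+\frac{\|R\|}{32}.\tag{3}$$

Now fix a row $i$ and sum (3) over the design sets that omit $i$. Each $j\ne i$ belongs to at least $M/8$ of them, so
$$\sum_{j\ne i}|R_{ij}|\le\frac{8C_1E}\beta+\frac{\|R\|}4.$$
Finally, $|R_{ii}|\le\|R\mathbf 1\|+\sum_{j\ne i}|R_{ij}|$. Thus
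$$\|R\|\le\|R\mathbf 1\|+\frac{16C_1E}\beta+\frac{\|R\|}2,$$
and rearranging proves the lemma. □

## D Proof of Theorem 1

Fix an integer $k\ge1$. For part (a) we take $k=1$. For part (b), Step 5 specifies $k$ in terms of $\epsilon$ and the fixed constants.

The symbol $\Lambda$ denotes quantities bounded by a power of $n/\mu$ whose exponent depends only on $k$ and the fixed constants. It may change from line to line, and it never depends on the step size $h$. Set

$$h=\frac\epsilon{L\Lambda_*},\qquad\tau=h^k,\qquad\nu=h^{2k},$$

where $\Lambda_*$ is a sufficiently large quantity of this kind. In particular, $\tau\le\rho$ and $2kh\le1$.

We use two facts about members of $\mathcal D$. Their partial derivatives of order at most $2k$ are bounded by $\Lambda$ everywhere, since these are averages of cumulants of bounded variables multiplied by powers of $\alpha$. Also, $H\succeq\beta\mu I$ on $\Omega^+$, by Assumptions 2 and 3 and Gershgorin's theorem.

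**Step 1: A finite cover.** On $\Omega^+$, the demand of a single type has entries in $[0,r]$, and the denominator in (1) is at least $e^{-C}$. This demand is therefore $C$-Lipschitz in the state under the maximum norm, in $\alpha$, and in $w$ under the $\ell_1$ norm.

Take a grid in $\Omega^+$ with spacing $\nu/C$, and so with at most $(C/\nu)^{2n}$ points. Given $D\in\mathcal D$, sample $\lceil Cn\nu^{-2}\log(C/\nu)\rceil$ types from its distribution. By Hoeffding's inequality and a union bound, with positive probability their average demand is within $\nu/4$ of $D$ on the grid. It is then within $\nu/2$ on all of $\Omega^+$.

There are at most $(n+1)^r$ baskets. We can therefore round each sampled type to one of $(C/\nu)^{(n+1)^r+1}$ fixed types, changing demand by at most $\nu/2$. It follows that there is a finite family $\mathcal N$, with
$$\log|\mathcal N|\le(n/\nu)^C,$$
that approximates every member of $\mathcal D$ to within $\nu$ on $\Omega^+$.

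**Step 2: The fitted model explains most markets.** Take

$$N=\Big\lceil\frac1h\log\frac{2|\mathcal N|}\delta\Big\rceil,\qquad m=\Big\lceil\frac{r^2}{2\nu^2}\log\frac{4nN(s+1)}\delta\Big\rceil.$$

These satisfy the bounds in the theorem. For a demand function $D'$, define

$$\operatorname{err}(D',\omega)=\min_{\xi'\in[-B,B]^n}\ \max_{0\le t\le s}\|D'(p+x_t,\xi')-D(p+x_t,\xi)\|.$$

By Hoeffding's inequality, with probability at least $1-\delta/2$ all recorded sales are within $\nu$ of their expectations. The true model and shocks then make step 2 of the procedure feasible. Any selected $\tilde D$ has error at most $2\nu$ in every sampled market.

Suppose a member of $\mathcal N$ has error above $3\nu$ on a set of $P$-probability greater than $h$. The sample avoids that set with probability at most $e^{-hN}$. With probability at least $1-\delta/2$, this happens for no member of $\mathcal N$.

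Condition on data for which both events hold. Call a state *good* if it lies in $\Omega$ and $\operatorname{err}(\tilde D,\omega)\le4\nu$. The member of $\mathcal N$ nearest to $\tilde D$ has error at most $3\nu$ on the sample, so good states have probability at least $1-h$.

Call $\omega$ *very good* if all the points

$$\omega+hv,\qquad v\in\mathbb Z_+^{2n},\quad\textstyle\sum_jv_j\le2k-1,\tag{4}$$

are good. There are at most $\Lambda$ such points. By Assumption 4, each fails to be good with probability at most $h+2kLh$. Very good states therefore have probability at least $1-\Lambda Lh\ge1-\epsilon$. Fix such a state $\omega$.

**Step 3: The models agree to high order near $\omega$.** Since $\omega$ is good, the choice of $\hat\xi$ gives $\|\tilde D(p,\hat\xi)-D(\omega)\|\le6\nu$.

Let $U\subset\Omega^+$ be the cube of radius $2kh$ around $\omega$. For $\omega'=(p',\xi')\in U$, we have $\|\tilde D(p',\hat\xi)-D(\omega')\|\le\Lambda h$. The map $\tilde D(p',\cdot)$ is the gradient of a convex function that is $\beta\mu$-strongly convex on the unit ball around $\hat\xi$. Hence there is a unique $\psi(\omega')$ with
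$$\tilde D(p',\psi(\omega'))=D(\omega'),$$
and it lies within $\Lambda h$ of $\hat\xi$. The same argument gives $\|\psi(\omega)-\hat\xi\|\le\Lambda\nu$. By implicit differentiation, $\psi$ is smooth, with derivatives of order at most $2k$ bounded by $\Lambda$.

Define the residuals
$$f_t(\omega')=\tilde D(p'+x_t,\psi(\omega'))-D(p'+x_t,\xi').$$
At each point of (4), the shock that makes it good is within $\Lambda\nu$ of $\psi$, again by strong convexity. Thus $\|f_t\|\le\Lambda h^{2k}$ at those points.

Let $\Pi(v)$ be the Taylor polynomial of degree $2k-1$ of $v\mapsto f_t(\omega+hv)$ at zero. For $\|v\|\le2k$, the remainder and its first derivatives in $v$ are at most $\Lambda h^{2k}$. So $\Pi$ is at most $\Lambda h^{2k}$ at the integer vectors in (4). Newton's forward difference formula,
$$\Pi(v)=\sum_{|\iota|\le2k-1}\Delta^\iota\Pi(0)\prod_j\binom{v_j}{\iota_j},$$
uses only those values. It shows that all coefficients of $\Pi$ are at most $\Lambda h^{2k}$. Throughout $U$, we conclude that

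$$\|f_t\|\le\Lambda h^{2k},\qquad\|\partial_pf_t\|+\|\partial_\xi f_t\|\le\Lambda h^{2k-1}\le\Lambda h^k.\tag{5}$$

**Step 4: The price derivatives agree.** At $\omega'\in U$, let $\tilde H_t$ and $\tilde J_t$ be the derivatives of $\tilde D$ at $(p'+x_t,\psi(\omega'))$. Put $R=H_0^{-1}(J_0-\tilde J_0)$. Then $H_0R$ is symmetric and $\|R\|\le\Lambda$. The chain rule gives

$$\partial_\xi f_t=\tilde H_t\,\partial_\xi\psi-H_t,\qquad\partial_pf_t=\tilde J_t+\tilde H_t\,\partial_p\psi-J_t.$$

Since $f_0=0$, the case $t=0$ gives $\partial_p\psi=(\partial_\xi\psi)R$. Substituting this for general $t$ yields

$$H_tR=J_t-\tilde J_t+\partial_pf_t-(\partial_\xi f_t)R.$$

The matrix $J_t-\tilde J_t$ is symmetric. By (5) and Assumption 3,
$$\|Q^{-1}(H_tR-R^\top H_t)\|\le\Lambda h^k.$$

The residual of the experiment $\tau\mathbf 1$ equals $\tau(\tilde J_0-J_0)\mathbf 1$ up to an error of $\Lambda\tau^2$. By (5), the residual is itself at most $\Lambda\tau^2$. Hence $\|R\mathbf 1\|\le\Lambda\tau=\Lambda h^k$.

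Lemma 1 now gives $\|R\|\le\Lambda h^k$. Throughout $U$, therefore,

$$\|J_0-\tilde J_0\|\le\Lambda h^k,\qquad\|\partial_p\psi\|\le\Lambda h^k.\tag{6}$$

At $\omega'=\omega$, the two models have the same sales $q$. Replacing $\psi(\omega)$ by $\hat\xi$ changes the fitted matrix $A$ by at most $\Lambda\nu$. Thus $\|\hat A-A\|\le\Lambda h\le\epsilon$, which proves (a).

**Step 5: Finite price changes.** Fix $i$ and $u\in[-1,1]^n$, and put
$$g(z)=\frac{\tilde D_i(p+zu,\psi(\omega))-D_i(p+zu,\xi)}{q_i}.$$
Both terms of the numerator equal $q_i$ at $z=0$. By Lemma 2, $g$ is holomorphic on $O_1$ and bounded there by a constant $C$. Take $k$ and $c_j'$ from Lemma 3 with $a=1$ and $\gamma=\epsilon/(2C)$. These depend only on $\epsilon$ and the fixed constants.

For $z\in[0,h]$, the definition of $\psi$ gives
$$D_i(p+zu,\xi)=\tilde D_i\big(p+zu,\psi(p+zu,\xi)\big).$$
By (6), $\psi(p+zu,\xi)$ is within $\Lambda h^{k+1}$ of $\psi(\omega)$. Hence $|g|\le\Lambda h^{k+1}$ on $[0,h]$.

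Cauchy's estimate bounds $g^{(k+1)}$ on this interval by $\Lambda$. The Taylor polynomial of $g$ of degree $k$ is therefore at most $\Lambda h^{k+1}$ at the points $0,h/k,\dots,h$. Interpolating at these points gives
$$|g^{(j)}(0)|\le\Lambda h^{k+1-j}\le\Lambda h\qquad(0\le j\le k).$$

Lemma 3 now yields $|g(1)|\le\epsilon/2+\Lambda h$. Replacing $\psi(\omega)$ by $\hat\xi$ adds at most $\Lambda\nu$. The total is at most $\epsilon$, uniformly in $i$ and $u$, which proves (b). □

## E Proofs of Theorems 2 and 3

### Proof of Theorem 2

Since $\lambda^s<n$, two products $i\ne j$ receive the same increment in every experiment.

Partition the products into nests of size one or two. Put $y_l=n^{-2}e^{\xi_l-p_l}$, and let $Y_l$ be the sum of the $y$'s in the nest of $l$. Consider the demand

$$D_l=\frac{v_l}{1+\sum_{l'}v_{l'}},\qquad v_l=\frac{y_l}{\sqrt{Y_l}}.\tag{7}$$

We first check that (7) belongs to $\mathcal D$. Give each nest, and the empty basket, an independent positive variable $Z$ with $\mathbb Ee^{-tZ}=e^{-\sqrt t}$. Let the taste for product $l$ be proportional to $n^{-2}$ times the variable of its nest, and let the taste for the empty basket be proportional to its own variable. Using $1/x=\int_0^\infty e^{-tx}\,dt$, the expected choice probability of $l$ is

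$$\int_0^\infty\frac{y_l}{2\sqrt{tY_l}}\exp\Big(-\sqrt t\,\Big(1+\sum_{l'}v_{l'}\Big)\Big)\,dt=D_l.$$

So (7) has the form (1).

On $\Omega^+$, every $v_l$ lies between two positive constant multiples of $1/n$. At higher prices the upper bound persists, since $v_l\le\sqrt{y_l}$. Raising all prices by $\theta$ multiplies every $v_l$ by $e^{-\theta/2}$, so sales fall at the proportional rate $1/(2+2\sum_lv_l)$. Conditions 1 and 2 of Section 2.3 thus hold with absolute constants, and Assumption 3 holds with $\mu=c/n$.

In the first model, all nests are singletons. The coordinates of $(p,\xi)$ are independent, with a fixed smooth density supported on $[0,1]$.

In the second model, $\{i,j\}$ is a nest and the others are singletons. Its states are obtained from those of the first by changing two shocks. With $z=\xi-p$, set

$$\tilde\xi_l=p_l+\frac{z_l}2+\log\big(e^{z_i/2}+e^{z_j/2}\big),\qquad l\in\{i,j\}.$$

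This is a fixed diffeomorphism of the four coordinates involved, and the new shocks lie in $[-3,3]$. Both state distributions therefore satisfy Assumption 4 with an absolute $L$.

Corresponding markets have the same prices and, by substitution, the same values $v_l$. An experiment $x$ with $x_i=x_j$ multiplies each $v_l$ by $e^{-x_l/2}$ in both models. The two models thus generate identically distributed data.

However,
$$A_{ij}-A_{jj}=\frac{\partial\log(D_i/D_j)}{\partial p_j}$$
equals $1/2$ in the first model and $1$ in the second. In corresponding markets, the matrices $A$ differ in norm by at least $1/4$. For $\epsilon<1/8$, no prediction rule can be $\epsilon$-accurate on a fraction $1-\epsilon$ of markets in both models. Every estimator therefore fails with probability at least $1/2$ in one of them. □

### Proof of Theorem 3

Let $\bar n=n(n-1)/2$. For each pair $\{i,j\}$, take the type with equal tastes for buying $i$, buying $j$ and buying nothing, and no taste for other products. Given $\sigma\in[-1,1]^{\bar n}$ with entries summing to zero, let $D^\pm$ mix these types with weights $(1\pm\sigma_{ij}/2)/\bar n$.

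Each type buys nothing with probability bounded below on $\Omega^+$, and all sales lie between $c/n$ and $3/n$. By Appendix A, both models belong to $\mathcal D$.

Equality of pooled sales, together with the zero sum, imposes at most $(s+1)n+1\le\bar n/2$ homogeneous linear equations on $\sigma$. Choose a vertex of the polytope that these equations cut out of the cube. At least $\bar n/2$ of its coordinates equal $\pm1$. Some product $i$ therefore has $|\sigma_{ij}|=1$ for at least $(n-1)/2$ partners $j$.

For each such partner,
$$|J^+_{ij}-J^-_{ij}|=\frac{\pi_i\pi_j}{\bar n},$$
where $\pi_i$ and $\pi_j$ are the choice probabilities of the type $\{i,j\}$. They are bounded below on $\Omega$. Summing over partners gives at least a constant multiple of $1/n$, and dividing by $q_i\le3/n$ proves the theorem. □
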